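# Sample Size and Sampling Design for Certifying External Validity Under Treatment-Based Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anti-confidence set certifies that an average treatment effect changes little across population shares. This paper determines how many observations the certificate needs when the effect is the same nonzero number in every sampling cell, the range of shares is convex, and the benchmark is its centroid. We work in the large-sample limit of a regular model and require error control under local alternatives. For a fixed design, we find the exact limit of the largest expected fraction of the range that can be certified, as the number of strata grows with no dominant direction of noise. When only the participation rates are ambiguous, each within an interval, and no stratum dominates, the best fixed design follows a four-fifths power rule. Randomizing the design, given the variances, removes the cost of many strata. For every convex range, it certifies most of the range with a constant multiple of the sample needed for one typical population, and no sequential design improves on this order.

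**Key words.** Treatment-Based Sampling; External Validity; Anti-Confidence Sets; Power Envelope; Optimal Sampling Designs; Stochastic Localization

## 1. Introduction

An evaluator who samples participants and nonparticipants separately often does not know their shares in the population. Song and Yu (2017) proposed reporting an *anti-confidence set*: a set of share vectors at all of which, with high confidence, the average treatment effect is within a fraction $\eta$ of its benchmark value. They also derived the design that is best for estimating the effect at a known share vector. Their results leave open how much any procedure can certify from $n$ observations, and how to sample when certification is the goal.

This paper answers these questions for homogeneous effects. In that case the benchmark does apply to every population, and the only difficulty is to prove it from data. Throughout, the range of shares is convex with the benchmark at its centroid, $\eta$ is of order $n^{-1/2}$, and procedures must control errors under local alternatives. We let $n\to\infty$ before letting the number of strata grow.

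Our first result concerns fixed designs. Let $a_k$ be the principal standard deviations of the efficient estimator over the range, and let $\tau_0$ be the common effect. When no $a_k$ dominates, certifying an expected fraction $1-\beta>\alpha$ of the range at level $1-\alpha$ requires, asymptotically,
$$n=\sqrt2\,(z_{1-\alpha}+z_{1-\beta})\,\frac{\big(\sum_k a_k^{4/3}\big)^{3/2}}{\eta^2\tau_0^2}$$
observations, and this many suffice. The constant is the same for every convex range. For rectangular ranges of participation rates with no dominant stratum, we also identify the best fixed design. The design of Song and Yu can need polynomially more observations.

Our second result shows that fixing the design is itself costly. If the allocation is drawn at random before sampling, most of the range can be certified at the cost of one typical population, up to a constant. No sequential design has a better order. With $K$ identical strata and ambiguous participation rates, every fixed design needs of order $\sqrt K$ times as many observations.

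This work is related to the literature on robust inference and minimax testing. Vilfort (2026) bounds differences between weighted estimands by a distance between weights times a confidence bound on heterogeneity. Our procedures have that form, with norms chosen to suit the range. Reeve, Cannings and Samworth (2023) give minimax rates for inner confidence sets in nonparametric regression. The gain from bounding a norm rather than estimating a vector goes back to Li (1989) and Baraud (2004). The exponent $4/3$ is known from $\ell_1$ testing (Ingster and Suslina, 2003; Chhor, Mukherjee and Sen, 2022; see also Valiant and Valiant, 2017). Those lower bounds concern one hypothesis fixed in advance. Here the procedure chooses from the data which part of the range to certify, and the range has no product structure. We handle this with stochastic localization (Eldan, 2013) and two inequalities from a recent preprint of Letwin (2026).

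The closest precedent for the second result is Monteiro Paes et al. (2023). They test fairness across groups at tolerance $\epsilon$ with $O(\epsilon^{-4})$ non-i.i.d. observations, whatever the number of groups. Our allocation adapts Levin's work investment strategy (see Goldreich, 2017), has order $\eta^{-2}$, and comes with a matching lower bound.

Section 2 sets up the problem, Section 3 states the main results, and Section 4 concludes. The Supplemental Note contains all proofs.

## 2. Certifying External Validity under Treatment-Based Sampling

### 2.1. Sampling Designs and Treatment Effects

Let $D\in\{0,1\}$ be the treatment, $W\in\{1,\dots,K\}$ the stratum, $V$ the other covariates and $Y$ the outcome. An observation from the *cell* $j=(d,w)$ is a fresh draw of $(Y,V)$ from its conditional law $F_j$. Write $F=(F_j)$. We consider three classes of designs.

- A **fixed design** draws the cells independently with positive probabilities $q_j$, as in Song and Yu.
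- A **randomized design** draws the $n$ cells from any joint law before data are seen.
- A **sequential design** may also use past observations to choose each cell.

Let $f(v|d,w)$ be the conditional density of $V$, let $\beta_d(v,w)=\mathbf E[Y\mid D=d,V=v,W=w]$, and put $\theta_j=\mathbf E_j[(\beta_1-\beta_0)(V,w)]$. Under unconfoundedness and overlap, the average treatment effect at the share vector $p$ is $\tau(p)=p\cdot\theta$. We call $F$ **homogeneous** if $\theta_j=\tau_0\ne0$ for all $j$.

The range $A$ is a compact convex set of share vectors. Let $\mu$ be the uniform probability on $A$ within its affine hull, and let the benchmark $p^\circ$ be the mean of $\mu$. Write $x=p-p^\circ$ and $x_w=(x_{0,w},x_{1,w})$. Let $L$ be the span of $A-p^\circ$, with $r=\dim L$ and $L_w=\{x_w:x\in L\}$.

The influence function of $x\cdot\theta$ in cell $(d,w)$ is
$$\phi_{d,w}(x)=(2d-1)\frac{x_{0,w}f(V|0,w)+x_{1,w}f(V|1,w)}{f(V|d,w)}\,(Y-\beta_d)+x_{d,w}(\beta_1-\beta_0-\theta_{d,w}).$$
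Put $\sigma_j^2(x)=\mathbf E_j\phi_j^2(x)$. Then $\sigma_j^2(p)$ is the quantity $J_j^{ate}$ in Corollary 4.1 of Song and Yu.

**Assumption 2.1.** $F$ is homogeneous, and the following hold.

(i) For every family $g=(g_j)$ of centered, square integrable functions, the model contains a path $F^{t,g}$ that is differentiable in quadratic mean at $F$ with scores $g_j$. Along it, $x\cdot\theta$ has derivative $\sum_j\mathbf E_j[\phi_j(x)g_j]$ at $t=0$, for every $x\in\mathbf R^{2K}$.

(ii) From samples of comparable sizes in the two cells of stratum $w$, the vector $\theta_w$ has an asymptotically linear estimator with these influence functions. The quadratic forms $\sigma_j^2$ can be estimated consistently.

(iii) Each $L_w$ is nonzero, and $\sigma_{0,w}$ and $\sigma_{1,w}$ are norms on it.

Parts (i) and (ii) follow from the delta method when $V$ has finite support and $Y$ is bounded. Song and Yu study them for continuous $V$. The norm condition in (iii) holds if $Y$ has positive conditional variance and $f(\cdot|0,w)\neq f(\cdot|1,w)$. We maintain Assumption 2.1 and fix $\alpha\in(0,1/2)$.

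### 2.2. Local Validity and Power

The scope of external validity is
$$A(p^\circ;\eta)=\{p\in A:|\tau(p)-\tau(p^\circ)|\le\eta|\tau(p^\circ)|\}.$$
We take $\eta_n=e/(\sqrt n|\tau_0|)$ with $e>0$, so that $e^2=n\eta_n^2\tau_0^2$ measures the sample size. This is the scale of the application in Song and Yu, where $\eta$ runs from 1% to 3.5% and $n^{-1/2}$ is 1.3%.

Let $P_{n,g}$ denote sampling from $F^{1/\sqrt n,g}$. A sequence of random compact sets $\mathcal A_n\subset A$ is **locally valid** if
$$\liminf_{n\to\infty} P_{n,g}\{\mathcal A_n\subset A(p^\circ;\eta_n)\}\ge1-\alpha\quad\text{for every }g,$$
where the scope is computed under $F^{1/\sqrt n,g}$. Its **power** is $\limsup_n\mathbf E_F\,\mu(\mathcal A_n)$. Let $\Pi_q(e)$ be the supremum of the power over locally valid procedures under the fixed design $q$. Define $\Pi_{rand}(e)$ and $\Pi_{seq}(e)$ by also taking the supremum over randomized and sequential designs.

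Validity at each fixed law would be too weak a requirement. The rule that reports $A$ when $\hat\theta$ is within $n^{-1/4}$ of a constant vector, and $\{p^\circ\}$ otherwise, meets it and has power one. Theorem 2.2 of Song and Yu concerns a fixed law and a fixed $\eta$, and it does not extend to the present scale.

**Proposition 2.1.** *Let $K=1$, let $V$ have finite support and let $Y$ be bounded. Consider the bootstrap step-down procedure of Song and Yu, with a fixed design and a fixed number of bootstrap draws. There are $e$ and $g$ for which its error probability under $P_{n,g}$ has lower limit above $1/3$, whatever the nominal level.*

## 3. Asymptotic Theory

### 3.1. The Power Bound for a Fixed Design

Fix $q$. The efficient estimator of $x\cdot\theta$ has asymptotic variance $\sum_j\sigma_j^2(x)/q_j$. Choose linear coordinates $\xi\in\mathbf R^r$ on $L$ that have identity covariance under $\mu$ and satisfy
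$$\sum_j\sigma_j^2(x)/q_j=\sum_{k=1}^r a_k^2\xi_k^2,\qquad a_k>0.$$
Define
$$R=\Big(\sum_k a_k^{4/3}\Big)^{3/4},\qquad \gamma_k=(a_k/R)^{2/3},\qquad\kappa=\max_k\gamma_k .$$
Note that $\sum_k\gamma_k^2=1$.

**Theorem 3.1.** *Consider any sequence of problems $(K,F,A,q,e)$ as in Section 2 such that $\kappa\to0$ and $e^2/R^2\to b\in(0,\infty)$. Then*
$$\Pi_q(e)\to\Phi\big(b/\sqrt2-z_{1-\alpha}\big).$$

The following procedure attains the limit. Define $Z\in\mathbf R^r$ by $\sqrt n\,x\cdot\hat\theta=\sum_k a_kZ_k\xi_k$. Put $\varepsilon=\kappa^{1/4}$, and suppose $\kappa$ is small enough that $\varepsilon<1$ and $\Phi(-1/\varepsilon)<\alpha$. Let $t$ be the $(\alpha-\Phi(-1/\varepsilon))$-quantile of $\sum_k\gamma_k(N_k^2-1)$, where $N$ is a standard normal vector. Set
$$U=\frac{\big(\sum_k\gamma_k(Z_k^2-1)-t+\varepsilon\big)_+}{1-\varepsilon},$$
$$\mathcal A_n=\Big\{p\in A: R\Big(U\sum_k\gamma_k^2\xi_k^2\Big)^{1/2}\le(1-n^{-1/4})\sqrt n\,\eta_n|\hat\tau(p^\circ)|\Big\},\tag{3.1}$$
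with the forms $\sigma_j^2$ replaced by their estimates.

### 3.2. The Optimal Fixed Design

For any range, define
$$s_j^2=\int\sigma_j^2(x)\,d\mu,\qquad s_w=s_{0,w}+s_{1,w},\qquad S=\sum_w s_w .$$
Call $A$ **rectangular** if each stratum size $p_{0,w}+p_{1,w}$ is known and each $p_{1,w}$ ranges freely over its own interval. Put
$$q_w^*=\frac{s_w^{4/5}}{\sum_{w'}s_{w'}^{4/5}},\qquad q^*_{d,w}=\frac{s_{d,w}}{s_w}\,q_w^*,\qquad R_*=\Big(\sum_ws_w^{4/5}\Big)^{5/4}.$$

**Corollary 3.1.** *Consider a sequence of problems with rectangular ranges, $\max_wq_w^*\to0$ and $e^2/R_*^2\to b\in(0,\infty)$. Then $\Pi_{q^*}(e)$ and $\sup_q\Pi_q(e)$ both converge to $\Phi(b/\sqrt2-z_{1-\alpha})$.*

The supremum is over all fixed designs, including those for which $\kappa$ does not vanish.

### 3.3. Randomized and Sequential Designs

**Theorem 3.2.** *There is a constant $C_\alpha$, depending only on $\alpha$, such that for every $(K,F,A,e)$ as in Section 2,*
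$$1-C_\alpha(S/e)^4\ \le\ \Pi_{rand}(e)\ \le\ \Pi_{seq}(e)\ \le\ \alpha+5\sqrt{e/S}.$$

Hence a sample of order $S^2/(\eta\tau_0)^2$ is necessary and sufficient for any given power in $(\alpha,1)$.

To interpret $S$, suppose one population $p$ is named in advance and the design is tailored to it. The smallest asymptotic standard deviation for $\tau(p)-\tau(p^\circ)$ is then $\sum_j\sigma_j(x)$, which is of order $S$ for typical $p$. By contrast, every fixed design satisfies
$$\kappa R^2\ge\sum_k a_k^2=\sum_js_j^2/q_j\ge S^2 .$$
So the gain from randomization is unbounded along every sequence covered by Theorem 3.1.

We now describe the design. Like the optimal fixed designs, it treats the forms $\sigma_j^2$ as known when allocating observations. A *batch* of size $k$ from stratum $w$ takes $\lfloor ks_{d,w}/s_w\rfloor$ observations from cell $(d,w)$. For $x\in L_w$ and $y\in\mathbf R^2$, let
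$$|x|_w^2=s_w\sum_d\frac{\sigma_{d,w}^2(x)}{s_{d,w}},\qquad\|y\|_w=\max\{y\cdot x:x\in L_w,\ |x|_w\le1\}.$$
Put $\mathbf 1=(1,1)$, $\lambda_w=s_w/S$, $\ell=\log(2/\alpha)$ and $I=\lceil\ell/\min_w\lambda_w\rceil$.

(Step 1) Take $\lfloor\sqrt n\rfloor$ observations from each cell. Use them to estimate $\tau(p^\circ)$ and the norms that appear in (3.2).

(Step 2) Choose $w$ and $x\in L_w\setminus\{0\}$ to maximize $|\mathbf 1\cdot x|/|x|_w$. From a batch of size $n/2$ in that stratum, compute $\hat c=x\cdot\hat\theta_w/(\mathbf 1\cdot x)$. If the maximum is zero, set $\hat c=0$.

(Step 3) Draw $w_1,\dots,w_I$ independently from $\lambda$. For each $i$, compute an estimate $\hat\theta^{(i)}$ of $\theta_{w_i}$ from a new batch of size $ni^{-6/5}/12$.

Since $\sum_i i^{-6/5}<6$, this uses at most $n$ observations for large $n$. Choose $b_\alpha$ with $\sum_{i\ge1}\exp(-b_\alpha^2i^{2/15}/24)\le\alpha/2$, and set
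$$\begin{aligned}
U'&=(\ell+1)^{2/3}\Big(b_\alpha+\max_{i\le I}i^{-2/3}\sqrt n\,\|\hat\theta^{(i)}-\hat c\mathbf 1\|_{w_i}\Big),\\
\mathcal A_n&=\Big\{p\in A:12\,U'\Big(\sum_w\lambda_w^{-3}|x_w|_w^4\Big)^{1/4}\le\sqrt n\,\eta_n|\hat\tau(p^\circ)|\Big\}.
\end{aligned}\tag{3.2}$$

### 3.4. An Example

Let the strata be identical except for their known sizes $\omega_w$, and let every participation rate range over the same interval. Then $s_{d,w}\propto\omega_w$, and $S$ does not depend on $K$. The design of Song and Yu at $p^\circ$ has $q_{d,w}\propto\omega_w$, so $a_w^2\propto\omega_w$.

The results above give the following orders of $n\eta^2\tau_0^2$ needed for any fixed power in $(\alpha,1)$. Each design is paired with the best locally valid procedure.

| Stratum sizes | Design of Song and Yu | Best fixed design | Best randomized or sequential design |
|---|---|---|---|
| $\omega_w=1/K$ | $K^{1/2}$ | $K^{1/2}$ | $1$ |
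| $\omega_w\propto w^{-5/4}$ | $K^{1/4}$ | $(\log K)^{5/2}$ | $1$ |

## 4. Conclusion

Under homogeneous effects, estimating a treatment effect and certifying its external validity call for different designs. A fixed design pays for many strata at a rate that Theorem 3.1 gives exactly, and randomizing the allocation removes this cost. We have not determined the sharp constant for randomized designs, or the best power under heterogeneous effects.

# Supplemental Note

We write $\|\cdot\|$ for the Hilbert–Schmidt norm of a matrix or tensor, $\Gamma=\mathrm{diag}(\gamma_k)$, and $C$ for absolute constants. A random vector is *isotropic* if it has mean zero and identity covariance. We use Le Cam's lemmas (van der Vaart, 1998, Chapters 6 and 7) and four facts about log-concave laws.

**(F1)** (Letwin, 2026, Theorem 1.2.) If $\xi$ is isotropic and log-concave and $M$ is symmetric, then $\mathrm{Var}(\xi'M\xi)\le8\|M\|^2$.

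**(F2)** (Fathi, 2019; Letwin, 2026, Theorem 2.5.) Suppose also that $\xi$ has density $e^{-\psi}$ on a convex body, with $\psi$ smooth and convex on a neighborhood of the body. Then there is a symmetric matrix field $\Lambda$ with $\mathbf E[\xi f(\xi)]=\mathbf E[\Lambda(\xi)\nabla f(\xi)]$ for smooth $f$. It satisfies $\mathbf E\,\mathrm{tr}(M\Lambda M\Lambda)\le2\|M\|^2$ for every symmetric $M$.

**(F3)** (Lee and Vempala, 2024.) If $y$ is log-concave with covariance $B$ and $f$ is 1-Lipschitz, then $\mathrm{Var}f(y)\le C\|B\|$.

**(F4)** (Lovász and Vempala, 2007.) A log-concave density on the line with unit variance is at most one. Every log-concave vector satisfies $\mathbf E|y|^4\le C(\mathbf E|y|^2)^2$.

By Assumption 2.1 and Le Cam's third lemma, the normalized estimation errors have the same centered normal limits under every $P_{n,g}$. The variance estimators remain consistent by contiguity.

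## S1. Fixed Designs and Proofs

In the *Gaussian problem*, one observes $Z\sim N(m,I_r)$ and reports a possibly randomized nonempty compact convex set $\mathcal A\subset A$, subject to
$$P_m\Big\{\max_{p\in\mathcal A}\Big|\sum_ka_km_k\xi_k\Big|\le e\Big\}\ge1-\alpha\quad\text{for all }m\in\mathbf R^r.\tag{S.1}$$
Let $\Pi^G(a,e)$ be the supremum of $\mathbf E_0\,\mu(\mathcal A)$ over such rules.

**Lemma A1.** *If $0<a_k'\le a_k$ for all $k$, then $\Pi_q(e)\le\Pi^G(a,e)\le\Pi^G(a',e)$.*

**Proof.** Let $\mathcal A_n$ be locally valid. The scope is closed, convex and contains $p^\circ$, so we may replace $\mathcal A_n$ by the convex hull of $\mathcal A_n\cup\{p^\circ\}$.

Given $m$, let $x^m\in L$ have coordinates $m_k/a_k$, and take $g_j=\phi_j(x^m)/q_j$. Under $P_{n,g}$ we have $\sqrt n\,x\cdot\theta\to\sum_ka_km_k\xi_k$ uniformly on $A$, and $\sqrt n\,\eta_n|\tau(p^\circ)|\to e$. The log likelihood ratio is $m\cdot Z_n-|m|^2/2+o_P(1)$, where $Z_n$ does not depend on $m$ and $Z_n\Rightarrow N(0,I_r)$ under $F$.

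The nonempty compact convex subsets of $A$ form a compact space in the Hausdorff metric, and $\mu$ is continuous on it. Take a subsequence that realizes the power and along which $(\mathcal A_n,Z_n)\Rightarrow(\mathcal A,Z)$ under $F$. By Le Cam's third lemma, the limit under $P_{n,g}$ has density $\exp(m\cdot Z-|m|^2/2)$ with respect to this limit. Thus $Z\sim N(m,I_r)$, and the law of $\mathcal A$ given $Z$ does not depend on $m$. The portmanteau theorem gives (S.1), and the power equals $\mathbf E_0\,\mu(\mathcal A)$.

For the second inequality, use the parameter $h_k=a_km_k$. The observation becomes $N(h,\mathrm{diag}(a_k^2))$, and the event in (S.1) no longer involves $a$. Adding independent noise turns the experiment for $a'$ into the experiment for $a$. ∎

**Lemma A2.** *Along a sequence of Gaussian problems with $\kappa\to0$ and $\limsup e^2/R^2\le b$,*
$$\limsup\Pi^G(a,e)\le\Phi(b/\sqrt2-z_{1-\alpha}).$$

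**Proof.** The prior is a rescaled copy of the range itself. Fix $b'>b$ and $\delta\in(0,1)$. Draw $\xi^0$ from $\mu$, put $m=(b'\Gamma)^{1/2}\xi^0$, and call its law $\nu$. The covariance $B=b'\Gamma$ has $\|B\|=b'$ and operator norm $b'\kappa\to0$, so Lemma B1 of Section S4 applies.

Take a rule satisfying (S.1) and let $E=\{\mu(\mathcal A)\ge\delta\}$. Let $G$ be the image under $\xi\mapsto(b'\Gamma)^{1/2}\xi$ of $\mathcal A$ on $E$, and of $A$ off $E$. Then $\nu(G)\ge\delta$. By Lemma B1(ii), the point $y=(b'\Gamma)^{1/2}\xi$ of $G$ nearest to $m$ satisfies $|y-m|=O_P(1)$. Since $a_k=R\gamma_k^{3/2}$,
$$\frac1R\sum_ka_km_k\xi_k=\frac{\Gamma m\cdot y}{\sqrt{b'}}=\sqrt{b'}\sum_k\gamma_k^2(\xi_k^0)^2+\frac{\Gamma m\cdot(y-m)}{\sqrt{b'}}.$$
The sum on the right has mean one and, by (F1), variance at most $8\kappa^2$. Also $\mathbf E|\Gamma m|^2\le b'\kappa\to0$. The display therefore converges in probability to $\sqrt{b'}$, which exceeds $\limsup e/R$.

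So, apart from an event of vanishing probability, the rule errs whenever $E$ occurs. Averaging (S.1) over $\nu$ shows that $E$ has probability at most $\alpha+o(1)$ under the mixture. By Lemma B1(i) and the Neyman–Pearson lemma,
$$P_0(E)\le\Phi(b'/\sqrt2-z_{1-\alpha})+o(1).$$
Finally $\mathbf E_0\,\mu(\mathcal A)\le\delta+P_0(E)$. Let $\delta\downarrow0$ and $b'\downarrow b$. ∎

**Proof of Theorem 3.1.** Lemmas A1 and A2 bound the power from above. It remains to analyze (3.1).

*Step 1. Validity.* Define $m$ by $\sqrt n\,x\cdot\theta=\sum_ka_km_k\xi_k$, and put $Q=\sum_k\gamma_km_k^2$. By Cauchy–Schwarz,
$$\sqrt n\,|x\cdot\theta|\le R\Big(Q\sum_k\gamma_k^2\xi_k^2\Big)^{1/2}.$$
Since $\hat\tau(p^\circ)/\tau(p^\circ)=1+O_P(n^{-1/2})$, it suffices to show $\liminf_n P_{n,g}\{Q\le U\}\ge1-\alpha$.

The quantities $Q$, $U$ and $R^2\sum_k\gamma_k^2\xi_k^2$ do not depend on the choice of eigenbasis, and they are continuous in the variance form. We may therefore pass to the limit in $n$, where the variances are known and $Z=m+N$. There,
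$$T:=\sum_k\gamma_k(Z_k^2-1)=\sum_k\gamma_k(N_k^2-1)+2\,\Gamma m\cdot N+Q,$$
and $T$ has a continuous law. With probability at least $1-\alpha$, the first term is at least $t$ and $\Gamma m\cdot N\ge-|\Gamma m|/\varepsilon$. Moreover $2|\Gamma m|\le2\sqrt{\kappa Q}\le\varepsilon^2(1+Q)$. On this event $T\ge t-\varepsilon+(1-\varepsilon)Q$, so $Q\le U$.

*Step 2. Power.* Under $F$ we have $m=0$. The power is thus the probability that $U\sum_k\gamma_k^2\xi_k^2\le e^2/R^2$, where $Z\sim N(0,I_r)$ and $\xi\sim\mu$ are independent. As $\kappa\to0$, we have $T\Rightarrow N(0,2)$ and $t\to-\sqrt2z_{1-\alpha}$. By (F1), $\sum_k\gamma_k^2\xi_k^2\to1$ in probability. The power therefore tends to $\Phi(b/\sqrt2-z_{1-\alpha})$. ∎

**Proof of Corollary 3.1.** Take $\xi_w$ to be the standardized $x_{1,w}$, and put $q_w=q_{0,w}+q_{1,w}$. Then $a_w^2=\sum_ds_{d,w}^2/q_{d,w}\ge s_w^2/q_w$. For any set $\mathcal W$ of strata, Hölder's inequality gives
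$$\sum_{\mathcal W}s_w^{4/5}\le\sum_{\mathcal W}(a_w^{4/3})^{3/5}q_w^{2/5}\le\Big(\sum_{\mathcal W}a_w^{4/3}\Big)^{3/5}.\tag{S.2}$$
At $q^*$ we have $R=R_*$ and $\gamma_w^2=q_w^*$, so Theorem 3.1 gives the limit of $\Pi_{q^*}(e)$.

Now take any sequence of fixed designs. Choose $\rho\to0$ with $\rho^{-4/3}\max_wq_w^*\to0$, and put $a_w'=\min(a_w,\rho R_*)$. Define $R'$ and $\kappa'$ from $a'$. If at least $\rho^{-4/3}$ coordinates are truncated, then $R'\ge R_*$. Otherwise, (S.2) applied to the untruncated coordinates gives
$$R'\ge R_*\big(1-\rho^{-4/3}\max_wq_w^*\big)^{5/4}.$$
Hence $\limsup e^2/R'^2\le b$ and $\kappa'\to0$. Lemmas A1 and A2 complete the proof. ∎

## S2. Randomized and Sequential Designs and Proofs

**Proof of Theorem 3.2.** The middle inequality is immediate.

*Step 1. The bound for sequential designs.* Fix $p\in A\setminus\{p^\circ\}$, put $\sigma(x)=\sum_j\sigma_j(x)$, and take $u>e/\sigma(x)$. Let $g_j=u\phi_j(x)/\sigma_j(x)$, with $g_j=0$ if $\sigma_j(x)=0$. Under $P_{n,g}$ we have $\sqrt n\,x\cdot\theta\to u\sigma(x)>e$. Thus $p$ is eventually outside the scope, and $P_{n,g}\{p\in\mathcal A_n\}\le\alpha+o(1)$.

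In every cell, the Hellinger affinity between $F_j$ and its perturbation is at least $1-u^2/(8n)+o(1/n)$. Integrating out the observations from last to first shows that the joint affinity is at least $\exp(-u^2/8)+o(1)$ under any sequential design. The total variation distance is then at most $u/2+o(1)$. Hence
$$\limsup_nP_F\{p\in\mathcal A_n\}\le\alpha+\frac e{2\sigma(x)}.\tag{S.3}$$

Each $\sigma_j^2$ is a sum of two squared linear forms, one of which has variance at least $s_j^2/2$ under $\mu$. By (F4), $\mu\{\sigma_j\le vs_j\}\le2\sqrt2\,v$ for $v>0$. If $\sigma(x)\le vS/2$, then the $s_j$ of the cells with $\sigma_j(x)\le vs_j$ sum to at least $S/2$. Markov's inequality gives $\mu\{\sigma\le vS/2\}\le6v$.

Integrating (S.3) with Fatou's lemma bounds the power by $\alpha+6v+e/(vS)$. Take $v=\sqrt{e/(6S)}$.

*Step 2. Validity of (3.2).* Condition on the data from Steps 1 and 2 of the design. Using the estimated norms, define
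$$f(w)=\sqrt n\,\|\theta_w-\hat c\mathbf 1\|_w,\qquad f^*=\max_{v\ge0}\ v\,\lambda\{f\ge v\}^{2/3}.$$
Integrating the bound $\lambda\{f\ge v\}\le\min\{1,(f^*/v)^{3/2}\}$ gives
$$\|f\|_{L^{4/3}(\lambda)}\le9^{3/4}f^*\le6f^*.$$
The coordinates of $x$ sum to zero, so Hölder's inequality yields
$$\sqrt n\,|x\cdot\theta|\le\sum_wf(w)|x_w|_w\le6f^*\Big(\sum_w\lambda_w^{-3}|x_w|_w^4\Big)^{1/4}.$$
With probability tending to one, $|\hat\tau(p^\circ)|\le2|\tau(p^\circ)|$. It therefore suffices to show that $f^*\le U'$ with probability at least $1-\alpha-o(1)$.

Suppose $f^*>0$. Let $v$ attain the maximum, and put $\rho=\lambda\{f\ge v\}$. Then $\lceil\ell/\rho\rceil\le I$. With probability at least $1-\exp(-\ell)=1-\alpha/2$, some $i\le\lceil\ell/\rho\rceil\le(\ell+1)/\rho$ has $f(w_i)\ge v$. In that case
$$f^*\le(\ell+1)^{2/3}\max_{i\le I}i^{-2/3}f(w_i).$$

A batch of size $k$ estimates $x_w\cdot\theta_w$ with asymptotic variance $|x_w|_w^2/k$. So, given the draws $w_i$,
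$$\max_ii^{-2/3}\sqrt n\,\|\hat\theta^{(i)}-\theta_{w_i}\|_{w_i}\Rightarrow\max_i\sqrt{12}\,i^{-1/15}\chi_i,\tag{S.4}$$
where each $\chi_i^2$ is chi-squared with at most two degrees of freedom. The limit exceeds $u$ with probability at most $\sum_i\exp(-u^2i^{2/15}/24)$, which is at most $\alpha/2$ for $u=b_\alpha$. The triangle inequality now gives $f^*\le U'$ with the required probability.

*Step 3. Power of (3.2).* Under $F$ we have $f(w)=\sqrt n\,|\hat c-\tau_0|\,\|\mathbf 1\|_w$. By the choice made in Step 2 of the design, $\max_wf(w)$ is zero or converges in law to $|N(0,2)|$. Together with (S.4) and its tail bound, this shows that $U'$ is dominated by a variable whose limit law has fourth moment bounded in terms of $\alpha$ alone.

We have $\int|x_w|_w^2\,d\mu=s_w^2$, so (F4) gives $\int\sum_w\lambda_w^{-3}|x_w|_w^4\,d\mu\le CS^4$. By Markov's inequality,
$$1-\mu(\mathcal A_n)\le\min\{1,C(12U'S/e)^4\}+o_P(1).$$
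Taking expectations completes the proof. ∎

## S3. Proof of Proposition 2.1

Put $\hat d(p)=\hat\tau(p)-\hat\tau(p^\circ)$ and $\bar d=\max_A|\hat d|$. The procedure of Song and Yu uses $\hat\Delta(p)=\eta_n^2\hat\tau^2(p^\circ)-\hat d^2(p)$. Its first step certifies $p$ when $\hat\Delta(p)$ exceeds a quantile of the bootstrap values of $\sup_{p'}(\hat\Delta^*-\hat\Delta+\hat\varphi)_+(p')$, where $\hat\varphi\le0$.

Let $\zeta_n$ be the largest bootstrap value of $(\hat\tau^{*2}(p^\circ)-\hat\tau^2(p^\circ))_+$, so that $\zeta_n=o_P(1)$. Every bootstrap supremum is at most $\eta_n^2\zeta_n+\bar d^{\,2}$. Hence all of $A$ is certified whenever
$$2\bar d^{\,2}<\eta_n^2\big(\hat\tau^2(p^\circ)-\zeta_n\big).$$

Let $e$ be the asymptotic standard deviation of $\sqrt n\,\hat d$ at an endpoint of $A$. Choose $g$ so that $\sqrt n(\tau(p)-\tau(p^\circ))\to me$ there, with $m>1$. That endpoint is eventually outside the scope. The probability of the displayed event tends to $P\{|N(m,1)|<2^{-1/2}\}$. As $m\downarrow1$, this approaches $\Phi(2^{-1/2}-1)-\Phi(-2^{-1/2}-1)>0.34$. ∎

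## S4. An Auxiliary Result on Weak Signals

Part (ii) of the next lemma says that a set chosen from the data cannot stay far from the signal while retaining positive prior mass.

**Lemma B1.** *Consider a sequence of uniform laws $\nu$ on convex bodies, with mean zero and covariances $B$ such that $\|B\|=b>0$ and $\|B\|_{op}\to0$. Let $m\sim\nu$ and $Z\mid m\sim N(m,I)$. Write $\bar P$ for the law of $Z$ and $P_0=N(0,I)$.*

*(i) $\log(d\bar P/dP_0)$ converges in law to $N(b^2/4,b^2/2)$ under $\bar P$, and to $N(-b^2/4,b^2/2)$ under $P_0$. The two sequences are mutually contiguous.*

*(ii) Let $G$ be a random closed set, independent of $m$ given $Z$, with $\nu(G)\ge\delta$ for a fixed $\delta>0$. Then $\mathrm{dist}(m,G)=O_P(1)$.*

**Proof.** *Step 1. Third moments.* Let a log-concave law have covariance $\Sigma$, with eigenvalues $l_i$, and third central moment tensor $M$. Let $\xi$ be its standardized version in an eigenbasis, and put $t_{ijk}=\mathbf E\xi_i\xi_j\xi_k$. As Letwin observes, the matrix $t_i=(t_{ijk})_{j,k}$ satisfies
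$$\|t_i\|^2=\mathrm{Cov}(\xi_i,\xi't_i\xi)\le\sqrt8\,\|t_i\|$$
by (F1). By the inequality of arithmetic and geometric means and the symmetry of $t$,
$$\|M\|^2=\sum_{i,j,k}l_il_jl_kt_{ijk}^2\le\sum_il_i^3\|t_i\|^2\le8\,\mathrm{tr}\,\Sigma^3.\tag{S.5}$$
The triangle inequality for the Schatten 3-norm also gives
$$\mathrm{tr}\,\Sigma^3\le4\,\mathrm{tr}B^3+4\|\Sigma-B\|^2\quad\text{if }\|\Sigma-B\|\le1.\tag{S.6}$$
Note that $\mathrm{tr}B^3\le b^2\|B\|_{op}\to0$.

*Step 2. The posterior covariance barely moves.* Let $Z_t$, $0\le t\le1$, equal $tm$ plus an independent standard Brownian motion, with $Z_1=Z$. Put
$$\mathcal L_t=\int\exp(Z_t\cdot y-t|y|^2/2)\,\nu(dy),$$
so that $\mathcal L_1=(d\bar P/dP_0)(Z)$. The posterior at time $t$ is log-concave. Let $\bar m_t$, $\Sigma_t$ and $M_t$ be its mean, covariance and third central moment tensor.

The innovation $N_t=Z_t-\int_0^t\bar m_s\,ds$ is a Brownian motion. The standard equations of stochastic localization (Eldan, 2013; Lee and Vempala, 2024) are
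$$d\bar m_t=\Sigma_t\,dN_t,\qquad d\Sigma_t=M_t\,dN_t-\Sigma_t^2\,dt,\qquad d\log\mathcal L_t=\bar m_t\cdot dN_t+\tfrac12|\bar m_t|^2dt.$$
The coefficients are bounded because $\nu$ has compact support.

Let $H_t=\Sigma_t-B$, and let $\vartheta$ be the first time $\|H_t\|=1$. The drift of $\|H_t\|^2$ is
$$\|M_t\|^2-2\,\mathrm{tr}\,\Sigma_t^3+2\,\mathrm{tr}(B\Sigma_t^2)\le8\,\mathrm{tr}\,\Sigma_t^3+\mathrm{tr}B^3,$$
by (S.5) and the inequality $3\,\mathrm{tr}(B\Sigma^2)\le\mathrm{tr}B^3+2\,\mathrm{tr}\,\Sigma^3$. By (S.6), the drift before $\vartheta$ is at most $33\,\mathrm{tr}B^3+32\|H_t\|^2$. Gronwall's inequality gives
$$\sup_{t\le1}\mathbf E\|H_{t\wedge\vartheta}\|^2\le C\,\mathrm{tr}B^3\to0.\tag{S.7}$$
In particular, $P\{\vartheta\le1\}\to0$ and $\|H_1\|\to0$ in probability.

*Step 3. Proof of (i).* We have $\bar m_t-BN_t=\int_0^tH_s\,dN_s$. By (S.7), this process stopped at $\vartheta$ tends to zero in $L^2$, uniformly in $t\le1$. Since $\mathbf E|BN_t|^2=tb^2$, it follows that
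$$\log\mathcal L_1=\int_0^1BN_t\cdot dN_t+\frac12\int_0^1|BN_t|^2dt+o_P(1).$$
The first term equals $(N_1'BN_1-\mathrm{tr}B)/2$ and converges in law to $N(0,b^2/2)$. The second has mean $b^2/4$ and variance $O(\mathrm{tr}B^4)\to0$. This gives the limit under $\bar P$. Le Cam's first and third lemmas give the rest of (i).

*Step 4. Two independent posteriors are close.* Let $\nu^z$ be the posterior given $Z=z$, with covariance $\Sigma(z)$ and third central moment tensor $M(z)$. For a direction $u$,
$$\partial_u\Sigma(z)=M(z)u,\qquad\partial_u\int f\,d\nu^z=\mathrm{Cov}_{\nu^z}\big(f(y),u\cdot y\big).$$
We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986). Let $Z^0$ and $Z^1$ be independent with law $P_0$, and put $z_s=Z^0\cos s+Z^1\sin s$ for $0\le s\le\pi/2$. For each $s$, the vectors $z_s$ and $\dot z_s$ are independent and standard normal.

Let $h(z)=\|\Sigma(z)-B\|$. By Step 2 and contiguity, $h(Z^0)\to0$ in probability. Put $\tilde h=\min\{(h-\frac12)_+,\frac12\}$. For almost every $s$,
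$$\Big|\frac d{ds}\tilde h(z_s)\Big|\le\|M(z_s)\dot z_s\|\,1\{\tfrac12\le h(z_s)\le1\}.$$
Given $z_s$, the first factor has mean square $\|M(z_s)\|^2$. By (S.5) and (S.6), this is at most $32(1+\mathrm{tr}B^3)$ when $h(z_s)\le1$. Hence
$$\mathbf E\sup_s\tilde h(z_s)\le\mathbf E\tilde h(Z^0)+O(1)\,P\{h(Z^0)\ge\tfrac12\}\to0.$$
So the event $\mathcal E=\{h(z_s)<1\text{ for all }s\}$ has probability tending to one.

Let $\Psi(z,u)$ be the supremum of $\mathrm{Cov}_{\nu^z}(f(y),u\cdot y)$ over smooth 1-Lipschitz $f$. Apply (F2) to the standardized version of $\nu^z$, and write $\Sigma=\Sigma(z)$. This gives
$$\mathrm{Cov}_{\nu^z}(f(y),u\cdot y)=\mathbf E\big[\nabla f\cdot\Sigma^{1/2}\Lambda\Sigma^{1/2}u\big],\qquad\mathbf E\|\Sigma^{1/2}\Lambda\Sigma^{1/2}\|^2\le2\|\Sigma\|^2.$$
For standard normal $u$, it follows that $\mathbf E\,\Psi(z,u)^2\le2\|\Sigma(z)\|^2$.

By Kantorovich duality, the Wasserstein distance $W_1(\nu^{Z^0},\nu^{Z^1})$ is at most $\int_0^{\pi/2}\Psi(z_s,\dot z_s)\,ds$. Bounding $1_{\mathcal E}$ by $1\{h(z_s)<1\}$ inside the integral, we obtain
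$$\mathbf E\big[W_1(\nu^{Z^0},\nu^{Z^1})\,1_{\mathcal E}\big]\le\frac\pi{\sqrt2}(b+1).$$
The distance is thus $O_P(1)$ under $P_0\otimes P_0$. By (i), $\bar P\otimes\bar P$ is contiguous to $P_0\otimes P_0$, so the distance is also $O_P(1)$ under $\bar P\otimes\bar P$.

*Step 5. Proof of (ii).* Let $f=\mathrm{dist}(\cdot,G)$. This function is 1-Lipschitz and vanishes on a set of $\nu$-measure at least $\delta$. By (F3),
$$\delta\Big(\int f\,d\nu\Big)^2\le\mathrm{Var}_\nu f\le Cb.$$
Let $Z'\sim\bar P$ be independent of $(Z,G)$. Posteriors average to the prior, so
$$\mathbf E\Big[\int f\,d\nu^{Z'}\,\Big|\,Z,G\Big]=\int f\,d\nu\le\sqrt{Cb/\delta}.$$
By Step 4,
$$\mathbf E[f(m)\mid Z,G]=\int f\,d\nu^Z\le\int f\,d\nu^{Z'}+W_1(\nu^Z,\nu^{Z'})=O_P(1).$$
The conditional Markov inequality gives $f(m)=O_P(1)$. ∎
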